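# Asymptotic distribution of the change-point mle for dependent Gaussian sequences: a sharp threshold at 1/f noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a change of size $\delta$ in the mean of a dependent Gaussian sequence can be located with bounded error. The change-point lies away from the ends of the sample, and procedures are location invariant. The noise spectrum is $h/|\omega|$ plus an integrable function, subject to a lower bound. This covers flicker noise and all stationary noise with spectral density bounded away from zero.

If $\delta^2>2\pi h$, the centered change-point mle has a proper limit distribution. For $h>0$ its tail is polynomial, with an explicit exponent that no estimator can improve. If $\delta^2<2\pi h$, every estimator has error of the order of the sample size $n$, and the change cannot be detected consistently. If $\delta^2=2\pi h>0$, the logarithm of the error, divided by $\log n$, converges to the arcsine law.

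A truncated Hilbert transform attains the same threshold and exponent without knowledge of $\delta$ or the spectrum. Its error bound extends to linear non-Gaussian noise with all exponential moments. For any Gaussian spectrum with integrable reciprocal, we also give a criterion, with a sharp constant, for the limiting likelihood to have a maximizer.

## 1. Introduction

Long records of a physical quantity often contain abrupt shifts whose dates were never logged. River discharge is a classical example [Cobb (1978)]. In satellite geodesy, undocumented offsets bias the estimated velocity of a station, and finding them is a recognized difficulty [Williams (2003), Gazeaux et al. (2013)]. The errors in such records are seldom independent. A standard model for GPS coordinates and for the frequency of atomic clocks includes *flicker noise*, whose spectrum is inversely proportional to frequency [Mao, Harrison and Dixon (1999), Allan (1966)].

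Inference about a change consists of detecting it and estimating its date. Distribution theory for the maximum likelihood estimate (mle) of the date begins with Hinkley (1970). For independent observations, the error of the mle converges without rescaling to the maximizer of a two-sided random walk. Estimating the nuisance parameters does not alter the limit [Hinkley (1972)].

Fotopoulos, Jandhyala and Khapalova (2010) studied this limit for independent Gaussian sequences. They gave a geometric bound on the rate of convergence, examined estimated parameters and non-Gaussian errors by simulation, and analyzed hydrological data. Their closed-form expression takes the maximum of the walk, when positive, to be exponential. That is exact for Brownian motion but only approximate for the walk, and we do not use it. For more recent theory under independence, see Verzelen et al. (2023) and Hore and Ramdas (2026).

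All of this rests on the fact that a fixed change can be dated to within a bounded number of observations. This fact survives short-range dependence [Bai (1994)]. It also survives long memory with polynomially decaying correlations [Horváth and Kokoszka (1997), Lavielle and Moulines (2000), Ben Hariz, Wylie and Zhang (2007)]. Detection in stationary Gaussian processes is treated by Keshavarz, Scott and Nguyen (2018). These results exclude flicker noise, and they do not say how much dependence Hinkley's theory can bear.

We show that flicker noise is the boundary, and that on this boundary the answer depends on the size of the change. As the change crosses an explicit threshold, the best attainable error falls from order $n$ to order one. We obtain the limit distribution and its tail exponent above the threshold, and an explicit limit law at the threshold. Since the spectrum is rarely known, we also give a simple estimator that reaches the threshold without using it.

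The closest mathematical work lies outside the change-point literature. The limiting likelihood ratio is the spectral process of a Brown–Resnick process. In the notation of Section 2, it is known to vanish at infinity when $\liminf \delta^2R(k)/\log k>8$ [Kabluchko, Schlather and de Haan (2009); see also Dębicki, Engelke and Hashorva (2017)]. When this ratio converges, the general bounds of Arano, Isono and Marrakchi (2021) place the transition between 2 and 8. We show that on the integers it occurs at 4.

Under flicker noise the log-likelihood turns out to be a logarithmically correlated field. Our threshold is the critical point of its multiplicative chaos [Kahane (1985)]. Shamov (2016) interpreted such chaos through random shifts of a Gaussian measure, and Arias-Castro et al. (2008) found an analogous detection threshold for a path hidden in a tree. We borrow from this area the decomposition into local averages around a point [see Duplantier and Sheffield (2011)], the use of fractional moments, and a theorem of Ding, Roy and Zeitouni (2017).

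Section 2 sets out the model and the general criterion. Section 3 states the main theorems. Section 4 treats unknown parameters, non-Gaussian noise and optimality. Section 5 evaluates the threshold in standard models, and Section 6 is a discussion. The proofs are in Appendices A and B.

## 2. Distribution of the mle

We observe
$$Y_i=\mu+\delta I(i>\tau)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $\delta\ne0$. The increments $\zeta_i=\varepsilon_{i+1}-\varepsilon_i$ form a centered stationary Gaussian sequence with
$$\operatorname{Cov}(\zeta_0,\zeta_k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ik\omega}s(\omega)^2f(\omega)\,d\omega,\qquad s(\omega)=2|\sin(\omega/2)|.$$
We call the even function $f$ the spectrum of the noise. For stationary noise it is the spectral density, normalized so that white noise has $f\equiv\sigma^2$. We assume that $s^2f$ and $1/f$ are integrable.

Fix $a\in(0,1/2)$. The change-point belongs to $J=J_n=\mathbb Z\cap[an,(1-a)n]$, and $n$ is large throughout. Because $\mu$ is unknown, we consider location invariant procedures. Thus an estimator or test is a possibly randomized function of the differences
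$$D_j=Y_{j+1}-Y_j=\delta I(j=\tau)+\zeta_j,\qquad 1\le j<n.$$
Write $P_\tau$ for their law, $P_0$ for their law when there is no change, and $\bar P$ for the joint law when $\tau$ is uniform on $J$.

Let $K$ be the inverse of the covariance matrix of $D$, and put $U=KD$ and $X=K\zeta$. Then $X$ has covariance $K$, and $U_j=\delta K_{\tau j}+X_j$. The likelihood of $j$ is
$$L_j=dP_j/dP_0=\exp(\delta U_j-\delta^2K_{jj}/2).$$
For known $\delta$ and $f$, the mle $\hat\tau_n$ maximizes $L_j$ over $J$. Under $P_\tau$,
$$\log(L_j/L_\tau)=\delta(X_j-X_\tau)-\tfrac12\delta^2\operatorname{Var}(X_j-X_\tau).\tag{2.1}$$

To describe the limit, use the spectral isometry that sends $\zeta_{\tau+k}$ to $e^{\mathrm ik\omega}$. Let $W(k)$ be the variable corresponding to $(e^{\mathrm ik\omega}-1)/(s^2f)$. Then $W$ is a centered Gaussian process with stationary increments, and
$$R(k):=\operatorname{Var}W(k)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\sin^2(k\omega/2)}{\sin^2(\omega/2)}\,\frac{d\omega}{f(\omega)}.$$
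We have $E\,W(k)\zeta_{\tau+i}=I(i=k)-I(i=0)$, while $E\,X_j\zeta_i=I(i=j)$ for $1\le i<n$. Therefore
$$X_{\tau+k}-X_\tau\ \text{ is the projection of }W(k)\text{ on }\operatorname{span}(\zeta_1,\dots,\zeta_{n-1}).\tag{2.2}$$
The limiting log-likelihood is thus
$$\Gamma(k)=\delta W(k)-\tfrac12\delta^2R(k),\qquad k\in\mathbb Z.$$
Its maximizer, when there is one, is denoted by $\xi_\infty$. Ties have probability zero because $R(k)>0$ for $k\neq0$. For white noise, $R(k)=|k|/\sigma^2$ and $\Gamma$ is Hinkley's random walk.

**Theorem 2.1.** *Let the noise be Gaussian, with $s^2f$ and $1/f$ integrable.*

(i) *If $\liminf_{k\to\infty}\delta^2R(k)/\log k>4$, then almost surely $\Gamma(k)\to-\infty$ as $|k|\to\infty$, so $\xi_\infty$ exists.*

(ii) *If $\limsup_{k\to\infty}\delta^2R(k)/\log k<4$, then almost surely $\Gamma$ has no maximizer. Moreover, $\bar P(|\check\tau_n-\tau|\le k)\to0$ for every fixed $k$ and every sequence of estimators $\check\tau_n$.*

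The usual bound $P(\Gamma(k)\ge0)\le e^{-\delta^2R(k)/8}$ gives (i) with 8 in place of 4. Between these constants, the expected number of dates that beat the true one can be infinite although the actual number is finite.

Part (i) concerns the limit process only. To prove convergence of the mle we impose more structure on $f$.

## 3. Asymptotic distribution of the mle under stationary and flicker noise

**Assumption F.** There are $h\ge0$ and $c>0$ such that $f(\omega)-h/|\omega|$ is integrable on $[-\pi,\pi]$ and $f(\omega)\ge c(1+h/|\omega|)$.

The case $h=0$ covers every stationary noise with spectral density bounded away from zero. The case $h>0$ covers flicker noise plus any independent stationary noise that has a spectral density. The relevant standardized amount of change is
$$\theta=\frac{|\delta|}{\sqrt{2\pi h}},$$
with $\theta=\infty$ when $h=0$.

### 3.1. Changes above the threshold

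For $h>0$ and $\theta>1$, define
$$\kappa=\begin{cases}(\theta-1)^2,&1<\theta\le2,\\ \theta^2/2-1,&\theta\ge2.\end{cases}$$
For $h=0$, let $\kappa$ be any positive number.

**Theorem 3.1.** *Suppose that Assumption F holds and $\theta>1$.*

(i) *There is a constant $C$ such that, for all large $n$, all $\tau\in J_n$ and all $k\ge1$,*
$$P_\tau(|\hat\tau_n-\tau|\ge k)\le Ck^{-\kappa}.\tag{3.1}$$

(ii) *The maximizer $\xi_\infty$ exists almost surely. If the distance from $\tau_n\in J_n$ to the ends of $J_n$ tends to infinity, then $\hat\tau_n-\tau_n\to\xi_\infty$ in total variation.*

(iii) *If $h>0$, then $P(|\xi_\infty|>k)=k^{-\kappa+o(1)}$ as $k\to\infty$.*

In particular, $E|\xi_\infty|$ is infinite for $1<\theta<2$ and finite for $\theta>2$. The corresponding boundary for the second moment is $\theta=\sqrt6$.

### 3.2. Changes below the threshold

**Theorem 3.2.** *Suppose that Assumption F holds and $\theta<1$. There are $C,\gamma>0$ such that, for all large $n$ and every estimator $\check\tau_n$, even one that uses $\delta$ and $f$,*
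$$\bar P(|\check\tau_n-\tau|\le r)\le C(r/n)^{\gamma},\qquad 1\le r\le n.$$
*Every level-$\alpha$ test of no change has power at most $C\alpha^\gamma$ under $\bar P$. For $\theta\ge1/2$ one may take $\gamma=(1-\theta)^2$. The same bounds hold for Gaussian noise with any larger spectrum.*

Thus, below the threshold, even the fraction $\tau/n$ cannot be estimated consistently.

### 3.3. Changes at the threshold

Let $B$ be standard Brownian motion, and let $\Xi_b$ be the almost surely unique maximizer of $B(u)-bu$ on $[0,1]$.

**Theorem 3.3.** *Suppose that Assumption F holds with $h>0$. Let $\delta=\delta_n$ satisfy $(\theta_n-1)\sqrt{2\log n}\to b\in\mathbb R$. Then, for every sequence $\tau_n\in J_n$,*
$$\frac{\log(1+|\hat\tau_n-\tau_n|)}{\log n}\ \xrightarrow{\ d\ }\ \Xi_b.$$
*In particular, if $\delta^2=2\pi h$, then*
$$P_{\tau_n}(|\hat\tau_n-\tau_n|\le n^u)\to\frac2\pi\arcsin\sqrt u,\qquad 0<u<1.$$

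The limit is readily computed. With $\varphi$ and $\Phi$ the standard normal density and distribution function, $\Xi_b$ has density [Buffet (2003)]
$$2\Big\{\frac{\varphi(b\sqrt u)}{\sqrt u}-b\,\Phi(-b\sqrt u)\Big\}\Big\{\frac{\varphi(b\sqrt{1-u})}{\sqrt{1-u}}+b\,\Phi(b\sqrt{1-u})\Big\}.$$
Time for this Brownian motion is the logarithm of the distance from the true change-point.

## 4. Performance of the change-point mle

### 4.1. Unknown parameters and non-Gaussian noise

If $\delta$ is unknown, and $f$ is known either exactly or up to a constant factor, the mle is
$$\hat\tau_n^{\,\prime}=\arg\max_{j\in J}U_j^2/K_{jj}.$$
If nothing is known about $f$, put $m=\lfloor an\rfloor$ and use
$$\tilde\tau_n=\arg\max_{j\in J}|H_j|,\qquad H_j=\sum_{k=1}^m\frac{Y_{j+k}-Y_{j+1-k}}{k-1/2}.\tag{4.1}$$
The sequence $H$ is a truncated Hilbert transform of the data and can be computed in $O(n\log n)$ operations. The logarithmic growth of such transforms at a jump is classical [Lukács (1920), Gelb and Tadmor (1999)].

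**Theorem 4.1.** *Suppose that Assumption F holds.*

(i) *Theorems 3.1 and 3.3 hold for $\hat\tau_n^{\,\prime}$, with the same limits.*

(ii) *Theorem 3.1(i) and Theorem 3.3 hold for $\tilde\tau_n$.*

(iii) *Theorem 3.1(i) also holds for $\tilde\tau_n$ when $\zeta$ is a non-Gaussian linear process with spectral density $s^2f$, provided its innovations are i.i.d. and centered and have an everywhere finite moment generating function.*

Part (i) extends Hinkley's equivalence of the known and unknown parameter cases all the way down to the threshold.

The statistic $H$ also settles detection under Gaussian noise. By Lemma 1 below, $\operatorname{Var}H_j=\pi h\log n+O(1)$ and $E_\tau H_\tau=\delta\log n+O(1)$. Take $\sqrt{2\pi h}<c<|\delta|$ and reject when $\max_j|H_j|>c\log n$. The Gaussian tail bound and a union bound show that both error probabilities tend to zero. Hence detection and estimation with bounded error have the same threshold.

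### 4.2. The mle against all other estimators

One might hope to improve on the mle by using the posterior distribution, as in the conditional approach of Cobb (1978). This improves neither the tail exponent nor the critical law.

**Theorem 4.2.** *Suppose that the noise is Gaussian and Assumption F holds with $h>0$. Let $\check\tau_n$ be any estimator, possibly using $\delta$ and $f$.*

(i) *Let $\theta>1$ and $\epsilon>0$. There is a $k_0$, not depending on the estimator, such that*
$$\bar P(|\check\tau_n-\tau|>k)\ge k^{-\kappa-\epsilon}\qquad\text{for }k\ge k_0,\ n\ge k^2.$$

(ii) *In the setting of Theorem 3.3, for $0<u<1$,*
$$\limsup_n\bar P(|\check\tau_n-\tau|\le n^u)\le P(\Xi_b\le u).$$

## 5. Thresholds for standard noise models

Consider fractionally integrated ARMA noise, with spectrum
$$f(\omega)=\sigma^2|\psi(e^{\mathrm i\omega})|^2s(\omega)^{-2d},$$
where $\psi$ is rational and has no zeros or poles on the unit circle.

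| Memory parameter | Changes that can be located with bounded error |
|---|---|
| $0\le d<1/2$ | every $\delta\neq0$ |
| $d=1/2$ | exactly those with $\delta^2>2\pi\sigma^2\psi(1)^2$ |
| $1/2<d<3/2$ | none |

In the second row, equality is excluded by Theorem 4.2(ii). For the third row, apply Theorem 3.2 to the smaller spectrum $\min(f,h/|\omega|)$ with $h$ large.

When $d=1/2$ and $\psi=1$, the threshold for $|\delta|/\sigma$ is $\sqrt{2\pi}\approx2.507$. The largest standardized change simulated by Fotopoulos, Jandhyala and Khapalova (2010) is 2.5. Under independence such a change is usually dated exactly. Under flicker noise with the same innovation variance, it cannot be dated to within $o(n)$.

In metrology, noise is summarized by the Allan variance, which is half the variance of the difference between two adjacent averages of length $N$. Under Assumption F it equals
$$\frac1\pi\int_0^\pi\frac{2\sin^4(N\omega/2)}{N^2\sin^2(\omega/2)}f(\omega)\,d\omega\ \longrightarrow\ \frac{2h}\pi\int_0^\infty\frac{\sin^4x}{x^3}\,dx=\frac{2h\log2}{\pi}=:\sigma_A^2$$
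as $N\to\infty$. The threshold is therefore
$$|\delta|=\frac{\pi\sigma_A}{\sqrt{\log2}}\approx3.77\,\sigma_A,$$
whatever stationary noise is also present.

## 6. Discussion

For the Gaussian noise covered by Assumption F, the centered change-point mle has a proper limit distribution exactly when $\delta^2>2\pi h$. Below the threshold, a longer record does not make consistent dating possible. Above it, the estimator (4.1) has bounded error without any model for the noise.

Several questions remain open. We have found the tail exponent of $\xi_\infty$, but not a closed form for its probabilities. Theorem 2.1 does not decide spectra for which $\delta^2R(k)/\log k$ tends to 4 or oscillates across it. The lower bounds are for Gaussian noise, and nonlinear procedures may do better with other innovations. Finally, the critical window has width $(\log n)^{-1/2}$, so the transition will be gradual at practical sample sizes. We have not studied it numerically.

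## Appendix A

### Preliminary lemmas

Assumption F is in force, and by symmetry we take $\delta>0$. Put
$$T=\log n,\qquad \Lambda(i,j)=T-\log(1+|i-j|).$$
Constants $C$ and terms $O(1)$ are deterministic. They are uniform in $n$, in $\tau,i,j\in J$, and in $\delta$ over compact subsets of $(0,\infty)$.

We can write $H_j=\sum_lw_lD_{j+l}$, where $w_l=\sum_{|l|<k\le m}(k-1/2)^{-1}$. Hence
$$H_j=\delta w_{j-\tau}+\tilde X_j,\qquad \tilde X_j=\sum_lw_l\zeta_{j+l}.$$
The first lemma shows that under flicker noise both $H$ and the exact likelihood are logarithmically correlated.

**Lemma 1.** *We have $w_{i-j}=\Lambda(i,j)+O(1)$ and $\operatorname{Cov}(\tilde X_i,\tilde X_j)=\pi h\Lambda(i,j)+O(1)$. If $h>0$, then also $K_{ij}=\Lambda(i,j)/(\pi h)+O(1)$.*

*Proof.* The first claim is the usual estimate for harmonic sums.

For $0<\omega\le\pi$, summing Dirichlet kernels gives
$$\sum_lw_le^{\mathrm il\omega}=\frac{\pi\chi_m(\omega)}{s(\omega)},\qquad \chi_m(\omega)=\frac2\pi\sum_{k=1}^m\frac{\sin((k-1/2)\omega)}{k-1/2}.$$
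Clearly $|\chi_m|\le m\omega$. The full series $\chi_\infty$ equals 1, and Abel summation gives $|\chi_m-1|\le C/(m\omega)$. In particular $\chi_m$ is bounded uniformly in $m$. With $k=i-j$,
$$\operatorname{Cov}(\tilde X_i,\tilde X_j)=\pi\int_0^\pi\chi_m^2f\cos k\omega\,d\omega=\pi h\int_{1/m}^\pi\frac{\cos k\omega}\omega\,d\omega+O(1).\tag{A.1}$$
The last integral is $\Lambda(i,j)+O(1)$, which proves the second claim.

For the third, rescale the data so that $\pi h=1$. Let
$$q(\omega)=e^{\mathrm ij\omega}-\frac1n\sum_{k=n}^{2n-1}e^{\mathrm ik\omega}.$$
Under the isometry $\zeta_k\leftrightarrow e^{\mathrm ik\omega}$, the variable corresponding to $q/(s^2f)$ has covariance $I(i=j)$ with $\zeta_i$ for $1\le i<n$. Its projection on the span of these variables is therefore $X_j$, and
$$K_{jj}\le\int_0^\pi\frac{|q|^2}{\pi s^2f}\,d\omega.$$
By Assumption F, $(\pi s^2f)^{-1}$ is at most $C/\omega$ and differs from $1/\omega$ by an integrable function. Also $|q|\le\min\{2n\omega,\,1+\pi/(n\omega)\}$. Splitting the integral at $1/n$ gives $K_{jj}\le T+O(1)$.

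Since $\operatorname{Cov}(X_i,\tilde X_j)=w_{i-j}$, the first two claims give
$$\operatorname{Cov}(X_i-\tilde X_i,\,X_j-\tilde X_j)=K_{ij}-\Lambda(i,j)+O(1).$$
For $i=j$ the right side is bounded above. By the Cauchy–Schwarz inequality, the left side is then bounded for all $i,j$. ∎

Whenever $h>0$, we keep the normalization $\pi h=1$, so that $\delta=\sqrt2\,\theta$. Define
$$V^{(1)}_j=U_j-\tfrac12\delta(K_{jj}-T),\qquad V_j^{(2)}=U_j\sqrt{T/K_{jj}},\qquad V_j^{(3)}=H_j.$$
The estimators $\hat\tau_n$, $\hat\tau_n^{\,\prime}$ and $\tilde\tau_n$ maximize $V^{(1)}$, $|V^{(2)}|$ and $|V^{(3)}|$, respectively. Also $\log L_j=\delta V_j^{(1)}-\delta^2T/2$. By Lemma 1, each of the three fields satisfies
$$E_\tau V_j=\delta\Lambda(\tau,j)+O(1),\qquad\operatorname{Cov}(V_i,V_j)=\Lambda(i,j)+O(1).\tag{A.2}$$

Lemmas 2–4 apply to any Gaussian field satisfying (A.2). Put $N=V-E_\tau V$ and $t_l=l\log2$. Define intervals and shells by
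$$I_l=\{j\in J:|j-\tau|<2^{l+1}\},\qquad S_l=\{j\in I_l:|j-\tau|\ge2^l\}.$$
The shells are nonempty for $0\le l\le l_n$, where $t_{l_n}=T+O(1)$. Let $A_l$ be the average of $N$ over $I_l$, and set
$$G_l=A_l-N_\tau,\qquad F_j=N_j-A_l\quad(j\in S_l).$$
For $j\in S_l$ we then have
$$V_j=\delta(T-t_l)+A_l+F_j+O(1),\qquad V_\tau=\delta T+A_l-G_l+O(1).\tag{A.3}$$

**Lemma 2.** *The following hold up to errors $O(1)$.*

(a) *For $j\in S_l$, the variables $A_l,G_l,F_j$ are uncorrelated, with variances $T-t_l$, $t_l$, $t_l$.*

(b) *For $i,j\in S_l$, $\operatorname{Cov}(F_i,F_j)=t_l-\log(1+|i-j|)$.*

(c) *For $l'\le l$ and $j\in S_{l'}$, both $\operatorname{Cov}(G_l,G_{l'})$ and $\operatorname{Cov}(G_l,N_j-N_\tau)$ equal $t_{l'}$.*

*Proof.* The interval $I_l$ has between $2^l$ and $2^{l+2}$ points. For $j\in I_l$, the average of $\log(1+|i-j|)$ over $i\in I_l$ is therefore $t_l+O(1)$. So $A_l$ has covariance $T-t_l+O(1)$ with each $N_j$, $j\in I_l$, and hence with each $A_{l'}$, $l'\le l$. Also $\operatorname{Cov}(N_\tau,N_j)=T-t_l+O(1)$ for $j\in S_l$. All the claims follow by bilinearity. ∎

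**Lemma 3.** *Fix $0<\lambda\le\beta$, and let $Z$ be $A_l$, $G_l$ or $G_l-2A_l$. For either choice of sign,*
$$E\Big[e^{\lambda Z}\Big(\sum_{j\in S_l}e^{\pm\beta F_j}\Big)^{\lambda/\beta}\Big]\le C\exp\Big\{\frac{\lambda^2}2\operatorname{Var}Z+\lambda\Big(\frac1\beta+\frac\beta2\Big)t_l\Big\}.$$

*Proof.* By Hölder's inequality, the left side is at most
$$\Big(\sum_{j\in S_l}Ee^{\lambda Z\pm\beta F_j}\Big)^{\lambda/\beta}\big(Ee^{\lambda Z}\big)^{1-\lambda/\beta}.$$
Now use the Gaussian moment generating function, Lemma 2(a) and $|S_l|\le2e^{t_l}$. ∎

For $S\subset J$, write
$$M(S)=\max_{j\in S}(V_j-V_\tau),\qquad M^*(S)=\frac1\delta\log\sum_{j\in S}e^{\delta(V_j-V_\tau)}\ \ge M(S).$$

We use the following case of Theorem 1.2 of Ding, Roy and Zeitouni (2017). If centered Gaussian vectors indexed by $\{1,\dots,\nu\}$ have covariances $\log\nu-\log(1+|i-j|)+O(1)$ uniformly, then their maximum is
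$$\sqrt2\log\nu-\frac3{2\sqrt2}\log\log\nu+O_P(1).\tag{A.4}$$

**Lemma 4.** *Consider any sequence of values of $(n,\tau,\delta,l)$ with $l\to\infty$, $l\le l_n$, and $\delta$ in a compact subset of $(0,\infty)$. Put $\beta=\min(\delta,\sqrt2)$.*

(a) *With probability tending to one, for all $l'\le l$,*
$$M^*(S_{l'})\le G_{l'}+(1/\beta+\beta/2-\delta)t_{l'}+C\log t_l.$$

(b) *If $2^{l+2}\le|J|$, then with probability tending to one,*
$$M(S_l)\ge G_l+(\sqrt2-\delta)t_l-2\log t_l.$$

(c) *The linearly interpolated process $u\mapsto G_{ul}/\sqrt{t_l}$ converges in $C[0,1]$ to standard Brownian motion.*

*Proof.* By Markov's inequality,
$$\sum_{j\in S_{l'}}e^{\beta F_j}\le t_l^2\,e^{(1+\beta^2/2)t_{l'}}$$
except with probability $C/t_l^2$. Take a union bound over $l'\le l$. Since $\delta^{-1}\log\sum e^{\delta F_j}\le\beta^{-1}\log\sum e^{\beta F_j}$, part (a) follows from (A.3).

In (b), the shell $S_l$ contains $2^l$ consecutive integers. Apply (A.4) to $F$ on these integers, using Lemma 2(b).

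In (c), Lemma 2(c) gives convergence of the covariances. It also gives $\operatorname{Var}(G_{l'}-G_{l''})\le C|l'-l''|$, so Kolmogorov's criterion gives tightness. ∎

### Proof of the bound (3.1) for all three estimators

We bound the probability that the criterion at some $j$ with $|j-\tau|\ge k$ is at least its value at $\tau$.

*The case $h>0$.* The event requires $V_j\ge V_\tau$ or $-V_j\ge V_\tau$. Take
$$(\lambda,\beta)=\begin{cases}(\delta-\sqrt2,\ \sqrt2),&\theta\le2,\\ (\delta/2,\ \delta/2),&\theta>2.\end{cases}$$
In both cases $0<\lambda\le\beta$ and $\lambda^2/2+\lambda(1/\beta+\beta/2)-\lambda\delta=-\kappa$. By (A.3), for $j\in S_l$,
$$V_j-V_\tau=G_l+F_j-\delta t_l+O(1),$$
$$-V_j-V_\tau=G_l-2A_l-F_j-\delta(2T-t_l)+O(1).$$
Markov's inequality and Lemma 3 give
$$P\Big(\max_{S_l}V_j\ge V_\tau\Big)\le Ce^{-\kappa t_l},$$
$$P\Big(\max_{S_l}(-V_j)\ge V_\tau\Big)\le Ce^{-\kappa t_l-2\lambda(\delta-\lambda)(T-t_l)}\le Ce^{-\kappa t_l}.$$
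Summing over the shells with $2^{l+1}>k$ proves the bound.

*The case $h=0$.* Here $\operatorname{Var}\tilde X_j\le C$. Thus, for every $\lambda>0$,
$$P(\pm H_j\ge H_\tau)\le Ee^{\lambda(\pm H_j-H_\tau)}\le C_\lambda(1+|j-\tau|)^{-\lambda\delta}.$$
Summing over $j$, with $\lambda$ large, deals with $\tilde\tau_n$.

For the two mles, put $d_j^2=\min_x\operatorname{Var}(X_\tau-xX_j)$. Form $\tilde X_\tau$ with $m$ replaced by $\min(m,|j-\tau|)$. This variable is uncorrelated with $X_j$, and its variance is bounded by (A.1). Its covariance with $X_\tau$ is at least $c\log(1+|j-\tau|)$. Hence
$$d_j\ge c'\log(1+|j-\tau|).$$
By (2.1), $P(L_j\ge L_\tau)\le e^{-\delta^2d_j^2/8}$.

Next let $Z_j=U_j/\sqrt{K_{jj}}$ and $\rho=\operatorname{Corr}(X_j,X_\tau)$. The variable $Z_\tau\mp Z_j$ has mean $\delta\sqrt{K_{\tau\tau}}(1\mp\rho)$ and variance $2(1\mp\rho)$. Since $d_j^2=K_{\tau\tau}(1-\rho^2)$,
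$$P(|Z_j|\ge|Z_\tau|)\le2e^{-\delta^2d_j^2/8}.$$
Both bounds decay faster than any power of $|j-\tau|$, and summation finishes this case.

*Non-Gaussian noise.* The arguments for $\tilde\tau_n$ used Gaussianity only through the inequality
$$Ee^{Z}\le Ce^{\operatorname{Var}(Z)/2}\tag{A.5}$$
for linear combinations $Z$ of the $\tilde X_j$ whose absolute weights have a bounded sum.

Write $Z=\sum_kc_ke_k$ in terms of the standardized innovations. The function with Fourier coefficients $c_k$ is bounded in modulus by $C\sqrt f$, which belongs to $L^{3/2}$. The Hausdorff–Young inequality gives $\sum|c_k|^3\le C$. For bounded $x$ we have $\log Ee^{xe_0}\le x^2/2+C|x|^3$. This proves (A.5), and with it Theorem 4.1(iii). ∎

### Proof of Theorem 3.1(ii) for both mles

By stationarity we may use one sequence $(\zeta_{\tau+i})_{i\in\mathbb Z}$ for all $n$. By (2.2), $\Delta_k:=X_{\tau+k}-X_\tau\to W(k)$ in $L^2$. So $\log(L_{\tau+k}/L_\tau)\to\Gamma(k)$ in probability for each $k$.

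Passing to the limit in the bound just proved gives
$$P\Big(\sup_{|j|\ge k}\Gamma(j)>0\Big)\le Ck^{-\kappa}.$$
Almost surely, then, only finitely many values of $\Gamma$ are positive, and $\xi_\infty$ exists. The maximizers over each fixed window converge. Together with (3.1), this gives $\hat\tau_n-\tau\to\xi_\infty$ in probability. For integer-valued variables, convergence in total variation follows.

For $\hat\tau_n^{\,\prime}$, put $v=K_{\tau\tau}$. We have $v\to\infty$, by Lemma 1 if $h>0$ and because $v\ge\max_jd_j^2$ if $h=0$. The unit vectors $X_\tau/\sqrt v$ have covariance $I(i=0)/\sqrt v$ with $\zeta_{\tau+i}$ for each fixed $i$ and large $n$. They therefore tend weakly to zero, so
$$c_k:=\operatorname{Cov}(\Delta_k,X_\tau)=o(\sqrt v).$$
Let $r_k=\operatorname{Var}\Delta_k\to R(k)$ and $\hat\delta=U_\tau/v=\delta+O_P(v^{-1/2})$. Then
$$U_{\tau+k}=\hat\delta v+\delta c_k+\Delta_k,\qquad K_{\tau+k,\tau+k}=v+2c_k+r_k.$$
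Consequently,
$$\frac{U_{\tau+k}^2}{K_{\tau+k,\tau+k}}-\frac{U_\tau^2}v=\frac{2\hat\delta\Delta_k-\hat\delta^2r_k+2\hat\delta c_k(\delta-\hat\delta)+(\delta c_k+\Delta_k)^2/v}{1+(2c_k+r_k)/v}\to2\Gamma(k)$$
in probability. The proof ends as before. ∎

### Proof of Theorem 3.2

Put $p=\min(2,1/\theta)$, $q=p-1$ and $\gamma=q(1-p\theta^2)/p$. Then $\gamma>0$, and $\gamma=(1-\theta)^2$ when $\theta\ge1/2$. Write $L(S)=\sum_{j\in S}L_j$.

Apply (A.3) to $V^{(1)}$, and use Lemma 3 with $Z=A_l$, $\beta=\delta$ and $\lambda=q\delta$. This gives
$$E_\tau L(S_l)^q\le C\exp\{qt_l+pq\theta^2(T-t_l)\}=Cn^q(2^l/n)^{p\gamma}.$$
The term $E_\tau L_\tau^q=\exp(pq\theta^2K_{\tau\tau})$ obeys the same bound with $l=0$. Since $q\le1$, summing over shells gives
$$E_\tau L(\{j\in J:|j-\tau|\le2r\})^q\le Cn^q(r/n)^{p\gamma}.$$

We may take $r$ to be an integer. Divide $J$ into consecutive blocks $\mathcal B$ of $2r+1$ points, the last possibly shorter. Then
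$$\sum_{\mathcal B}E_0L(\mathcal B)^p=\sum_{\mathcal B}\sum_{\tau\in\mathcal B}E_\tau L(\mathcal B)^q\le Cn^p(r/n)^{p\gamma}.\tag{A.6}$$
The points within distance $r$ of $\check\tau_n$ lie in at most two blocks. Hence
$$\bar P(|\check\tau_n-\tau|\le r)=\frac1{|J|}E_0\sum_{|j-\check\tau_n|\le r}L_j\le\frac2{|J|}E_0\max_{\mathcal B}L(\mathcal B)\le C(r/n)^\gamma,$$
where the last step uses Jensen's inequality and (A.6).

Taking $r=n$ in (A.6) gives $E_0(L(J)/|J|)^p\le C$. By Hölder's inequality, a level-$\alpha$ test has average power at most $C\alpha^{q/p}\le C\alpha^\gamma$.

Finally, data with a larger spectrum can be generated by adding independent Gaussian noise to $D$. Any procedure for those data is a randomized procedure for $D$, so the bounds apply to it. ∎

### Proof of Theorem 3.3 for all three estimators

Here $\delta=\sqrt2+(b+o(1))/\sqrt T$, so $1/\beta+\beta/2=\sqrt2+O(1/T)$ in Lemma 4. Let $y_n$ be the linear interpolation of
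$$y_n(l/l_n)=\{G_l-(\delta-\sqrt2)t_l\}/\sqrt T.$$
By Lemma 4(c), $y_n$ converges in $C[0,1]$ to $y(u)=B(u)-bu$.

Let $\log r_n/T\to u\in(0,1)$, and put $\mathcal N=\{j\in J:|j-\tau|\le r_n\}$. We claim that
$$\frac{M(\mathcal N)}{\sqrt T}=\max_{[0,u]}y_n+o_P(1),\qquad\frac{M(J\setminus\mathcal N)}{\sqrt T}=\max_{[u,1]}y_n+o_P(1),\tag{A.7}$$
and that the same holds for $M^*$.

The upper bounds follow from Lemma 4(a), since summing over $O(T)$ shells adds only $O(\log T)$ to $M^*$. The point $j=\tau$ is covered because $y_n(0)=o_P(1)$. For the lower bounds, apply Lemma 4(b) at $l=\lfloor xl_n\rfloor$, with $x$ in a finite grid in $(0,u)$ or $(u,1)$. Then refine the grid, using tightness of $y_n$.

The two maxima of $y$ are almost surely different. So the maximizer of $V$ lies in $\mathcal N$ with probability tending to $P(\Xi_b\le u)$.

It remains to compare $V$ with $|V|$. The means in (A.2) are bounded below, so a union bound gives $\max_j(-V_j)\le\sqrt2T+\log T$ with probability tending to one. Since $\operatorname{Var}A_{l_n}=O(1)$, (A.3) gives
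$$V_\tau=\sqrt2T-\sqrt T\,y_n(1)+O_P(1).$$
Thus $(\max_jV_j-\sqrt2T)/\sqrt T$ converges in law to $\max y-y(1)$, which is almost surely positive. Hence $V$ and $|V|$ have the same maximizer with probability tending to one. ∎

### Proof of Theorem 4.2 and Theorem 3.1(iii)

Take $V=V^{(1)}$. Let $\Pi(S)=L(S)/L(J)$ be the posterior distribution under $\bar P$.

*Part (ii).* Let $\mathcal N=\{j\in J:|j-\tau|\le2n^u\}$. The event that $\tau$ lies within $n^u$ of $\check\tau_n$, while that neighborhood of $\check\tau_n$ has posterior mass below $\epsilon$, has probability at most $\epsilon$. Therefore
$$\bar P(|\check\tau_n-\tau|\le n^u)\le\epsilon+\bar P(\Pi(\mathcal N)\ge\epsilon).$$
Also $\log\Pi(\mathcal N)\le\delta\{M^*(\mathcal N)-M(J\setminus\mathcal N)\}$. Apply (A.7), which holds along every sequence $\tau_n\in J_n$, and then let $\epsilon\to0$.

*Part (i).* Draw $\tau'$ from $\Pi$, independently of $\tau$ and $\check\tau_n$ given the data. The pairs $(\tau,\check\tau_n)$ and $(\tau',\check\tau_n)$ have the same law, so
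$$\bar P(|\tau'-\tau|>2k)\le2\bar P(|\check\tau_n-\tau|>k).$$
It suffices to show, uniformly in $\tau\in J$ and $n\ge k^2$, that
$$E_\tau\Pi\{j:|j-\tau|>2k\}\ge k^{-\kappa-o(1)}.\tag{A.8}$$

Suppose first that $1<\theta\le2$. Fix $0<\epsilon<1/2$ and put $\lambda=\delta-\sqrt2+\epsilon$. Choose $l$ with $t_l=(1+\epsilon)\log k+O(1)$, and let $dQ/dP_\tau$ be proportional to $e^{\lambda G_l}$.

By Lemma 2(c), this tilt adds $\lambda t_{l'}+O(1)$ to the mean of $V_j-V_\tau$ for $j\in S_{l'}$, $l'\le l$. It leaves the covariances unchanged. By Lemma 4, under $Q$,
$$M^*(\{j:|j-\tau|\le2k\})\le\{\epsilon+o_P(1)\}\log k,$$
$$M(S_l)\ge\{\epsilon(1+\epsilon)-o_P(1)\}\log k.$$
So the posterior mass in (A.8) exceeds $1/2$ with $Q$-probability tending to one. Under $Q$ we also have
$$\log(dP_\tau/dQ)=-\lambda^2t_l/2+O_P(\sqrt{t_l}).$$
The left side of (A.8) is therefore at least $k^{-(1+\epsilon)\lambda^2/2-o(1)}$. Letting $\epsilon\to0$ gives (A.8).

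Now suppose that $\theta>2$. Choose $l$ with $2k<2^l\le4k$, and fix $i\in S_l$. Let $dQ/dP_\tau$ be proportional to $(L_i/L_\tau)^{1/2}$. By (2.1) and Lemma 1,
$$E_\tau\Pi\{i\}=e^{-\delta^2t_l/4+O(1)}\,E_Q\big[\sqrt{L_iL_\tau}/L(J)\big].\tag{A.9}$$
Under $Q$, $\log(L_i/L_\tau)$ is centered with variance $O(t_l)$, and
$$E_QV_j=\tfrac12\delta\{\Lambda(\tau,j)+\Lambda(i,j)\}+O(1).$$

Assign each $j\in J$ to the nearer point $z\in\{\tau,i\}$, and call the resulting sets $J_z$. A point of $J_z$ is at distance at least $|i-\tau|/2$ from the other of the two points. Hence
$$E_Q(V_j-V_z)\le-\tfrac12\delta\log(1+|j-z|)+O(1),\qquad j\in J_z.$$
Use shells centered at $z$, and apply Lemma 3 with $\beta=\sqrt2<\delta$ and $\lambda=\min(\sqrt2,\ \delta/2-\sqrt2)$. This gives
$$E_Q\big(L(J_z)/L_z\big)^{\lambda/\delta}\le C\sum_{l'\ge0}e^{(\lambda^2/2+\sqrt2\lambda-\lambda\delta/2)t_{l'}}\le C.$$
So $L(J)/(L_i+L_\tau)$ is bounded in $Q$-probability, uniformly. The expectation on the right of (A.9) is thus at least $c\,e^{-C\sqrt{t_l}}$. Summing over the at least $2^l$ points of $S_l$ proves (A.8), because $\kappa=\delta^2/4-1$.

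*Theorem 3.1(iii).* By Theorem 3.1(ii), $\bar P(|\hat\tau_n-\tau|>k)\to P(|\xi_\infty|>k)$ for each $k$. Combine (3.1) with Theorem 4.2(i). This also completes the proof of Theorem 4.1. ∎

## Appendix B

### Proof of Theorem 2.1

We compare a general spectrum with flicker noise. For a centered Gaussian vector $Z$, put
$$\mathcal M(Z)=E\max_j\exp(Z_j-\tfrac12\operatorname{Var}Z_j).$$
The following comparison is a standard one, of the type due to Kahane (1985). We include its proof.

**Lemma 5.** *If $\operatorname{Var}(Z_i-Z_j)\le\operatorname{Var}(Z'_i-Z'_j)$ for all $i,j$, then $\mathcal M(Z)\le\mathcal M(Z')$.*

*Proof.* Take $Z$ and $Z'$ independent, with covariance matrices $\Sigma$ and $\Sigma'$. Put $Z(t)=\sqrt{1-t}\,Z+\sqrt t\,Z'$ and $x_j=\exp\{Z_j(t)-\frac12\operatorname{Var}Z_j(t)\}$. For $\phi(x)=\|x\|_p$, Gaussian integration by parts gives
$$\frac d{dt}E\phi(x)=\frac12\sum_{i,j}(\Sigma'-\Sigma)_{ij}\,E[x_ix_j\,\partial_{ij}\phi].$$
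Homogeneity gives $\sum_jx_j\partial_{ij}\phi=0$. So the derivative equals
$$-\frac14\sum_{i\ne j}\{\operatorname{Var}(Z'_i-Z'_j)-\operatorname{Var}(Z_i-Z_j)\}\,E[x_ix_j\,\partial_{ij}\phi].$$
This is nonnegative, since $\partial_{ij}\phi\le0$ for $i\ne j$. Now let $p\to\infty$. ∎

Take $\delta>0$. Put $\mathcal M_\nu=\mathcal M(\delta W(1),\dots,\delta W(\nu))$ and $p_0=P(\Gamma(k)\le0\text{ for all }k)$. Under the equivalent measure with density $e^{\Gamma(j)}$, the process $\Gamma(j+\cdot)-\Gamma(j)$ has the original law of $\Gamma$, as a computation of means and covariances shows. Consequently,
$$\frac{\mathcal M_\nu}\nu=\frac1\nu\sum_{j=1}^\nu P\big(\Gamma(k)\le0,\ 1-j\le k\le\nu-j\big)\to p_0.\tag{B.1}$$
The same change of measure shows that if $p_0=0$, then almost surely no $j$ maximizes $\Gamma$.

As a reference model, take the spectrum $1/(\pi|\omega|)$ and the change $\delta_0=\sqrt2\,\theta_0$. Let $Z^0=(\delta_0X_j)_{j\in J}$ in that model. Then $\mathcal M(Z^0)=E_0\max_jL_j$, and by Lemma 1,
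$$\operatorname{Var}(Z_i^0-Z_j^0)=4\theta_0^2\log(1+|i-j|)+O(1).$$
In any of our Gaussian models, every estimator satisfies
$$\bar P(|\check\tau_n-\tau|\le k)\le(2k+1)\,E_0\max_jL_j/|J|,\tag{B.2}$$
with equality for the mle when $k=0$. Thus (3.1) gives $\mathcal M(Z^0)\ge cn$ if $\theta_0>1$. Theorem 3.2 gives $\mathcal M(Z^0)=o(n)$ if $\theta_0<1$.

*Part (i).* Choose $\theta_0>1$ such that $\delta^2R(k)\ge4\theta_0^2\log k$ for large $k$. For a sufficiently large fixed integer $g$, the increment variances of $(\delta W(gj))_{j\in J}$ dominate those of $Z^0$. Lemma 5 gives $\mathcal M_{gn}\ge cn$, so $p_0>0$ by (B.1).

The hypothesis also holds for some $\delta'\in(0,\delta)$. Applying the conclusion to $\delta'$ shows that
$$\limsup_{|k|\to\infty}W(k)/R(k)\le\delta'/2$$
with positive probability. Expand $W$ in independent standard normal variables. Each coefficient of $W(k)$ is at most $\sqrt{R(k)}=o(R(k))$ in absolute value. The upper limit is therefore a tail variable, and the inequality holds almost surely. Hence $\Gamma(k)\to-\infty$.

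*Part (ii).* Choose $\theta_0\in(0,1)$ such that $\delta^2R(k)\le4\theta_0^2\log k+C$ for all $k\ge1$. For a sufficiently large fixed $g$, the increment variances of $Z^0$ along every $g$th point of $J$ dominate those of $\delta W$. Lemma 5 gives $\mathcal M_{\lfloor|J|/g\rfloor}=o(n)$. So $p_0=0$, and $\Gamma$ has no maximizer.

Finally, (2.2) gives $\operatorname{Var}(X_i-X_j)\le R(i-j)$ in the given model. By Lemma 5 and (B.1), $E_0\max_jL_j\le\mathcal M_{|J|}=o(n)$. The assertion about estimators now follows from (B.2). ∎

## References

Allan, D. W. (1966). Statistics of atomic frequency standards. *Proc. IEEE* **54** 221–230.

Arano, Y., Isono, Y. and Marrakchi, A. (2021). Ergodic theory of affine isometric actions on Hilbert spaces. *Geom. Funct. Anal.* **31** 1013–1094.

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* **36** 1726–1757.

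Bai, J. (1994). Least squares estimation of a shift in linear processes. *J. Time Ser. Anal.* **15** 453–472.

Ben Hariz, S., Wylie, J. J. and Zhang, Q. (2007). Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. *Ann. Statist.* **35** 1802–1826.

Buffet, E. (2003). On the time of the maximum of Brownian motion with drift. *J. Appl. Math. Stochastic Anal.* **16** 201–207.

Cobb, G. W. (1978). The problem of the Nile: Conditional solution to a changepoint problem. *Biometrika* **65** 243–251.

Dębicki, K., Engelke, S. and Hashorva, E. (2017). Generalized Pickands constants and stationary max-stable processes. *Extremes* **20** 493–517.

Ding, J., Roy, R. and Zeitouni, O. (2017). Convergence of the centered maximum of log-correlated Gaussian fields. *Ann. Probab.* **45** 3886–3928.

Duplantier, B. and Sheffield, S. (2011). Liouville quantum gravity and KPZ. *Invent. Math.* **185** 333–393.

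Fotopoulos, S. B., Jandhyala, V. K. and Khapalova, E. (2010). Exact asymptotic distribution of change-point mle for change in the mean of Gaussian sequences. *Ann. Appl. Stat.* **4** 1081–1104.

Gazeaux, J. et al. (2013). Detecting offsets in GPS time series: First results from the detection of offsets in GPS experiment. *J. Geophys. Res. Solid Earth* **118** 2397–2407.

Gelb, A. and Tadmor, E. (1999). Detection of edges in spectral data. *Appl. Comput. Harmon. Anal.* **7** 101–135.

Hinkley, D. V. (1970). Inference about the change-point in a sequence of random variables. *Biometrika* **57** 1–17.

Hinkley, D. V. (1972). Time-ordered classification. *Biometrika* **59** 509–523.

Hore, R. and Ramdas, A. (2026). Changepoint localization via nested exchangeability tests: From point estimates to confidence intervals. arXiv:2611.07399.

Horváth, L. and Kokoszka, P. (1997). The effect of long-range dependence on change-point estimators. *J. Statist. Plann. Inference* **64** 57–81.

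Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* **37** 2042–2065.

Kahane, J.-P. (1985). Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* **9** 105–150.

Keshavarz, H., Scott, C. and Nguyen, X. (2018). Optimal change point detection in Gaussian processes. *J. Statist. Plann. Inference* **193** 151–178.

Lavielle, M. and Moulines, E. (2000). Least-squares estimation of an unknown number of shifts in a time series. *J. Time Ser. Anal.* **21** 33–59.

Lukács, F. (1920). Über die Bestimmung des Sprunges einer Funktion aus ihrer Fourierreihe. *J. Reine Angew. Math.* **150** 107–112.

Mao, A., Harrison, C. G. A. and Dixon, T. H. (1999). Noise in GPS coordinate time series. *J. Geophys. Res.* **104** 2797–2816.

Shamov, A. (2016). On Gaussian multiplicative chaos. *J. Funct. Anal.* **270** 3224–3261.

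Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51** 1586–1610.

Williams, S. D. P. (2003). Offsets in Global Positioning System time series. *J. Geophys. Res.* **108**(B6) 2310.
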